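# Near-Linear Upper and Lower Bounds on the Number of Steps for Solving Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider analytic maps that are bounded by 1 on a ball of $\mathbb C^n$ and satisfy a boundary condition forcing a zero. We ask how many steps are needed, in the worst case, to reach a residual $\varepsilon$, where a step is a batch of simultaneous exact evaluations. A deterministic path-following method built on secant maps needs at most $n$ steps times a polynomial in $\log(n/\varepsilon)$, with no assumption on conditioning. The factor $n$ can be replaced by a bound for the squared Frobenius norm of $Df-I$. Conversely, if $\varepsilon\le n^{-\log n}$, every randomized algorithm making polynomially many linear queries per step needs $\Omega(n/\log n)$ steps. For $\varepsilon=n^{-\log n}$ the two bounds agree up to powers of $\log n$.

*Key Words:* secant method; Newton homotopy; path-following; parallel complexity; lower bounds; mesh independence.

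## 1. INTRODUCTION

Let $f$ be an analytic map from a Euclidean ball

$$B_R=\{x\in\mathbb C^n:\|x\|<R\}$$

into $\mathbb C^n$. In [16], Yakoubsohn follows the homotopy $f(x)-tf(x_0)$ with secant maps. He shows that the number of steps has the same order as with Newton's map. His Theorem 1.5 assumes a regular curve of zeros. Its bound is proportional to a quantity $\alpha=\beta\gamma$ formed from suprema of Smale's invariants [3] along that curve, and the size of $f$ gives no control of $\alpha$. In his experiments the iteration count appears to grow linearly with $n$, which he attributes to a cap built into the code.

This leaves two questions.

(1) How many steps does path-following need when nothing is known about $\alpha$?

(2) Could a different method, perhaps using higher derivatives, random choices or many evaluations at a time, need far fewer?

We study both in the following setting. An *$\varepsilon$-solution* for $f$ is a point $x$ with $\|x\|\le2$ such that

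$$\text{(a)}\quad\|f(x)\|\le\varepsilon,\qquad\text{or}\qquad\text{(b)}\quad\|x\|\ge1\ \text{ and }\ \|f(x)\|\le2\|f(0)\|.$$

Alternative (b) is excluded by the boundary condition

$$\|f(x)\|>2\|f(0)\|\qquad\text{for }1\le\|x\|\le2.\tag{B}$$

Write $\mathcal F_n$ for the set of analytic maps $f:B_4\to\mathbb C^n$ with $\|f\|\le1$.

A *step* of an algorithm is a finite list of queries, chosen from the answers to earlier steps and answered simultaneously. A *linear query* applies one linear functional to each coordinate of $f$. Examples are a value $f(x)$, a partial derivative of any order, and a column of the divided difference

$$[y,x]f=\int_0^1Df(x+t(y-x))\,dt.$$

One application of Newton's map or of a secant map is thus one step with $n+1$ queries. Arithmetic and answers are exact. By a matrix operation we mean a linear combination, product, inverse, determinant or singular value decomposition. The Frobenius norm is $\|\cdot\|_F$, and logarithms are natural.

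The first result is an upper bound in which $\alpha$ does not appear.

**THEOREM 1.1 (Path-Following).** *Let $m\ge1$, $0<\varepsilon<1$ and $\ell=\log(10^{10}m/\varepsilon)$. There is a deterministic algorithm which, for every analytic $f:B_3\to\mathbb C^n$ with*

$$\|f(0)\|\le1\qquad\text{and}\qquad\|Df(x)-I\|_F^2\le m\quad\text{on }B_3,$$

*finds an $\varepsilon$-solution in $O(m\ell^3\log\ell)$ steps. Each step uses $O(n\ell^3)$ values of $f$, no derivatives, and $\ell^{O(1)}$ matrix operations. The implied constants are absolute.*

If $f\in\mathcal F_n$, Cauchy's estimate gives $\|Df\|\le1$ on $B_3$. The theorem then applies with $m=4n$.

The second result shows that at high accuracy this linear growth cannot be substantially improved by any method.

**THEOREM 1.2 (Lower Bound).** *Let $d\ge2$ and $Q\ge1$ be integers, let $0<\varepsilon\le n^{-d/2}$, and suppose that*

$$k:=\left\lfloor\frac{n}{10^6\,d\,(n^3Q)^{1/d}}\right\rfloor\ge10.$$

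*Consider a randomized algorithm making at most $k-2$ steps and at most $Q$ linear queries in all. There is a polynomial map $f\in\mathcal F_n$ of degree at most $d$, satisfying* (B), *for which it finds an $\varepsilon$-solution with probability less than $1/10$.*

Fix $c\ge2$ and allow $n^c$ linear queries per step. Let $T(n,\varepsilon)$ be the least number of steps in which some algorithm finds an $\varepsilon$-solution, with probability at least $1/10$, for every $f\in\mathcal F_n$ satisfying (B).

**COROLLARY 1.3.** *As $n\to\infty$, with constants depending on $c$:*

(1) *If $\varepsilon\le n^{-\log n}$, then $T(n,\varepsilon)=\Omega(n/\log n)$. If $\varepsilon=n^{-\log n}$, then also $T(n,\varepsilon)=O(n\log^6n\,\log\log n)$.*

(2) *If $\log(1/\varepsilon)/\log n\to\infty$ and $\log(1/\varepsilon)=n^{o(1)}$, then $T(n,\varepsilon)=n^{1+o(1)}$.*

*The upper bounds are attained deterministically, from values of $f$ alone.*

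These statements concern the residual, which need not control the distance to a zero. We do not determine the exact logarithmic factors, nor the exact exponent of $n$ when $\varepsilon$ is a fixed power of $1/n$.

Let us compare with earlier work. Hirsch and Smale [8] proved global convergence results for methods of Newton type. Quantitative bounds for continuation usually involve a condition number along the path, as in [12, 16], or an average over the input. Lairez [9] obtains a number of steps polynomial in the dimension and the degree, on average over Gaussian systems. Bürgisser, Cucker and Lairez [5] treat polynomial systems given by evaluation. Their bound is an average over unitary changes of variables and depends on an averaged $\gamma$. Theorem 1.1 holds for every input in its class. For real Lipschitz maps, in contrast, the related fixed point problem needs exponentially many evaluations [7].

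On the side of lower bounds, Dedieu and Smale [6] treat Newton continuation methods, and Montanari and Subag [10] treat Lipschitz algorithms for random real systems. Theorem 1.2 restricts only the amount of linear information and the number of steps. We know of no earlier nearly matching bounds for this problem.

The algorithm follows the homotopy of [16] with a complex parameter. It moves by half the distance to the nearest obstruction. When the derivative becomes nearly singular, it adds a very small affine map to $f$ which raises the small singular values. One potential, containing a logarithmic determinant, increases under both operations. Only this determinant contributes a factor $m$, while the range of step lengths stays logarithmic.

Several ingredients are borrowed. The moves are a deterministic form of the walk on spheres, whose planar analysis by a logarithmic potential appears in [2]. Predictors based on power series and on the distance to a singularity are used in [15]. The determinant is the regularized one of Hilbert and Carleman [14]. The lower bound combines a chain of hidden directions, as in parallel convex optimization [4, 11], with a signal planted in Gaussian noise, as in [13]. The noise is needed because a nonzero analytic map cannot vanish on an open set.

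## 2. POINT ESTIMATES

Write $D(R)$ for the open disc of radius $R$ about $0$ in $\mathbb C$, and $\sigma(A)$ for the least singular value of a matrix $A$. We first record a classical inequality.

**HARNACK LEMMA.** *Let $\psi$ be analytic from $D(R)$ into the closed unit ball of a normed space. If $|s|\le tR$ with $t<1$, then*

$$1-\|\psi(s)\|\ge\frac{1-t}{1+t}\,\bigl(1-\|\psi(0)\|\bigr).$$

This is Harnack's inequality for $1-\operatorname{Re}(u\circ\psi)$, where $u$ is a norming functional at $\psi(s)$.

In Sections 2–4, $f$, $m$, $\varepsilon$ and $\ell$ are as in Theorem 1.1. Put

$$q=e^{-\ell},\quad\tau=q^3,\quad\theta=q^4,\quad\eta=\frac{10^{-6}}{\ell},\quad K=\left\lceil\frac{110\,\ell}{\eta}\right\rceil,\quad\kappa=1000\,m\ell.$$

No constant has been optimized. We have $K=O(\ell^2)$ and

$$\ell>23,\qquad q\le\min(\varepsilon,\eta),\qquad100\sqrt m\le q^{-1},\qquad\kappa\le q^{-2},\qquad(1-\eta)^K\le q^{110}.$$

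Call $g$ *admissible* if $g-f$ is affine, $\|g-f\|\le\varepsilon/20$ on $B_3$, and $\|Dg-Df\|_F\le1$. For such a map,

$$\|Dg-I\|_F\le2\sqrt m,\qquad\|Dg\|\le3\sqrt m,\qquad\|g\|\le11\sqrt m\qquad\text{on }B_3.\tag{2.1}$$

By Cauchy's estimate,

$$\|Dg(z)-Dg(z')\|_F\le4\sqrt m\,\|z-z'\|\qquad\text{on }B_{5/2}.\tag{2.2}$$

Where $Dg(z)$ is invertible, define

$$\Theta(z)=\bigl(z/2,\ \theta\,Dg(z)^{-1}\bigr),\qquad\nu(z)=\|\Theta(z)\|=\max\bigl(\|z\|/2,\ \theta\|Dg(z)^{-1}\|\bigr).$$

A *state* is a pair $(g,x)$ with $g$ admissible, $\nu(x)\le0.9$ and $0<\|g(x)\|\le2$.

For $\delta>0$ and $h=\delta/\sqrt n$, the secant matrix $A_\delta(z)$ has columns

$$\frac{g(z+he_j)-g(z)}{h}=([z+he_j,z]g)\,e_j.$$

For $\|z\|\le2$ and $\delta\le q$, (2.2) gives

$$\|A_\delta(z)-Dg(z)\|_F\le4\sqrt m\,\delta.\tag{2.3}$$

**LEMMA 2.1 (Contraction).** *Let $(g,x)$ be a state and $w=g(x)$.*

(1) *If $\|z-x\|\le q^6$, then $\sigma(Dg(z))\ge1.1\,\theta$ and $\nu(z)<1$.*

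(2) *For $|s|\le q^{11}$, the equation $g(z)=e^sw$ has a unique solution $\phi(s)$ in this ball. It is analytic in $s$, and $\|\phi(s)-x\|\le8|s|/\theta$.*

(3) *Let $|s|\le q^{20}$, $\delta\le q^{15}$ and $b=\|z-\phi(s)\|\le q^{15}$. The secant map*

$$S(z)=z-A_\delta(z)^{-1}\bigl(g(z)-e^sw\bigr)$$

*satisfies $\|S(z)-\phi(s)\|\le q^{-5}\max(b,\delta)\,b$.*

*Proof.* Part (1) follows from $\sigma(Dg(x))\ge\theta/0.9$, $\|x\|\le1.8$ and (2.2).

(2) On the ball, the map $z\mapsto z-Dg(x)^{-1}(g(z)-e^sw)$ has Lipschitz constant at most $4\sqrt m\,q^6/\theta\le1/2$. It moves $x$ by at most $4|s|/\theta\le q^6/2$. It is therefore a contraction of the ball into itself. Analyticity follows from the inverse function theorem.

(3) We have

$$S(z)-\phi(s)=A_\delta(z)^{-1}\bigl(A_\delta(z)-[z,\phi(s)]g\bigr)(z-\phi(s)).$$

By (1) and (2.3), the first factor has norm at most $1/\theta$. By (2.2) and (2.3), the second has norm at most $4\sqrt m\,(b+\delta)$. ∎

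For an invertible matrix $A$, put

$$P(A)=\log|\det A|-\operatorname{Re}\operatorname{tr}(A-I).$$

**LEMMA 2.2.** *Suppose that $\|A-I\|_F\le2\sqrt m$ and $\sigma(A)\ge\theta$. Then*

(1) $-64\,m\ell\le P(A)\le2m$;

(2) *if $\|A'-A\|_F\le q^{90}$, then $|P(A')-P(A)|\le q^{80}$.*

*Proof.* (1) Let $\sigma_j$ be the singular values of $A$. Since $\operatorname{Re}\operatorname{tr}A\le\sum_j\sigma_j$, we have, for any matrix,

$$\sum_j(\sigma_j-1)^2\le\|A-I\|_F^2.\tag{2.4}$$

Expanding the Frobenius norm gives

$$P(A)=\tfrac12\|A-I\|_F^2-\sum_j\omega(\sigma_j),\qquad\omega(t)=\tfrac12(t^2-1)-\log t\ge0.$$

We have $\omega(1)=\omega'(1)=0$, and $\omega''\le5$ on $[1/2,\infty)$. On $[\theta,1/2]$ we have $\omega\le4\ell$. Hence $\omega(t)\le16\ell(t-1)^2$ for all $t\ge\theta$, and (2.4) gives the result.

(2) The differential of $P$ at $M$ is $H\mapsto\operatorname{Re}\operatorname{tr}((M^{-1}-I)H)$. On the segment from $A$ to $A'$,

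$$\|M^{-1}-I\|_F\le\|M^{-1}\|\,\|M-I\|_F\le6\sqrt m/\theta\le q^{-5}.\qquad∎$$

## 3. THE RADIUS OF A PATH AND ITS COMPUTATION BY SECANT MAPS

Let $(g,x)$ be a state and $w=g(x)$. Its *radius* $r=r(g,x)$ is the largest $r\le1/2$ such that $\phi$ extends analytically to $D(r)$ with

$$\phi(0)=x,\qquad g(\phi(s))=e^sw,\qquad\nu(\phi(s))<1.$$

Lemma 2.1 gives $r\ge q^{11}$. The derivative $\phi'=e^sDg(\phi)^{-1}w$ is bounded, so $\phi$ extends continuously to the closed disc.

**LEMMA 3.1.** *Suppose that $r<1/2$.*

(1) *There is a point $s^*$ with $|s^*|=r$ and $\nu(\phi(s^*))=1$.*

(2) *If $|s|<r$ and $(g,\phi(s))$ is a state, then $r(g,\phi(s))\le|s-s^*|$.*

*Proof.* (1) If $\nu(\phi)<1$ on the whole boundary circle, the inverse function theorem continues $\phi$ across each of its points. By compactness $r$ would not be maximal.

(2) The branch centered at $s$ agrees with $\phi$ on the intersection of the two discs, which is convex. If its disc contained $s^*$, continuity would give $\nu(\phi(s^*))<1$. ∎

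We next show that a Taylor polynomial of moderate degree determines $r$ almost exactly. Let $\psi=\Theta\circ\phi$, let $\psi_K=(p/2,\Psi)$ be its Taylor polynomial of degree $K$, and put

$$M(R)=\max_{|s|\le R}\|\psi_K(s)\|.$$

Since $\|\psi\|<1$ on $D(r)$, Cauchy's estimates give

$$\|\psi(s)-\psi_K(s)\|\le(1-\eta)^K/\eta\le q^{109}\qquad\text{for }|s|\le(1-\eta)r.\tag{3.1}$$

**LEMMA 3.2.**

(1) *If $R\le(1-\eta)r$, then $M(R)\le1-\eta/20+q^{109}$.*

(2) *If $R\le1/2$ and $M(R)\le1$, then $r\ge(1-\eta)R$.*

*Proof.* Part (1) follows from the Harnack Lemma, $\|\psi(0)\|\le0.9$ and (3.1).

(2) On $D(R)$ we have $\|p\|\le2$ and $\|\Psi\|\le1$. By (2.1), the analytic functions

$$u(s)=g(p(s))-e^sw,\qquad V(s)=Dg(p(s))\Psi(s)-\theta I$$

are bounded there by $1/q$. Both vanish to order $K+1$ at $0$. For $|s|\le(1-\eta)R$, Schwarz's lemma and the Harnack Lemma give

$$\|u(s)\|\le q^{109},\qquad\|V(s)\|\le q^{109},\qquad\|\psi_K(s)\|\le1-\eta/20.$$

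Thus $Dg(p(s))$ is invertible, with $\theta\,Dg(p)^{-1}=\Psi\,(I+V/\theta)^{-1}$. It follows that

$$\nu(p(s))\le1-\eta/21\qquad\text{for }|s|\le(1-\eta)R.\tag{3.2}$$

Suppose that $r<(1-\eta)R$. Whenever $|s|\le r$ and $\|\phi(s)-p(s)\|\le q^6$, (2.2) and (3.2) give

$$\tfrac12\theta\,\|\phi(s)-p(s)\|\le\|g(\phi(s))-g(p(s))\|=\|u(s)\|\le q^{109}.$$

So the continuous function $\|\phi-p\|$ takes no value in $(2q^{105},q^6]$ on the closed disc of radius $r$. It vanishes at $0$, hence it is at most $2q^{105}$ on that disc. By (2.2) and (3.2), $\nu(\phi(s^*))<1$, contrary to Lemma 3.1. ∎

Say that a state is *known* if the algorithm has the affine map $g-f$, the vector $g(x)$, and a point within $q^{20}$ of $x$. The point $x$ itself need not be available. The computation in the next lemma is called a *survey* of the state.

**LEMMA 3.3.** *For a known state, $O(\log\ell)$ steps, each with $O(n\ell^2)$ values of $f$ and $\ell^{O(1)}$ matrix operations, suffice to compute*

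(1) *a point $\tilde x$ with $\|\tilde x-x\|\le q^{100}$;*

(2) *a matrix $\tilde A$ within $q^{99}$ of both $Dg(x)$ and $Dg(\tilde x)$ in Frobenius norm;*

(3) *a polynomial within $q^{20}$ of $\phi$ for $|s|\le r/2$;*

(4) *a number $\hat r$ with $(1-3\eta)r\le\hat r\le r$.*

*Proof.* Let $\delta=q^{20K+120}$ and $N_1=2K+20$. Take as nodes $s=0$ and $N_1$ equally spaced points of the circle $|s|=q^{20}$. For each node, the given approximation of $x$ is within $q^{15}$ of $\phi(s)$.

Iterate the secant maps of Lemma 2.1 at all nodes simultaneously. Until the error $b$ is at most $\delta$, each iteration replaces $q^{-5}b$ by at most its square, and afterwards the error stays at most $\delta$. Thus $O(\log K)$ steps give every $\phi(s)$ within $\delta$. One more step gives the secant matrices at the computed points. This proves (1) and (2), and gives $\psi$ at the nodes within $q^{-5}\delta$.

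The $j$th Taylor coefficient of $\psi$ has norm at most $q^{-11j}$. Compute it, for $j\le K$, by the discrete Fourier transform on the circle. The aliasing error is at most $2q^{9N_1-11K}$, and the error caused by the values is at most $q^{-20K-5}\delta$. We obtain a polynomial $\tilde\psi$ within $q^{100}$ of $\psi_K$ for $|s|\le1/2$. Together with (3.1), this proves (3).

For (4), accept a radius $R$ if $\|\tilde\psi\|\le1-\eta/40$ at $N_2=\lceil400K/\eta\rceil$ equally spaced points of $|s|=R$. By Bernstein's inequality, the maximum of $\|\psi_K\|$ over these points is at least $(1-\pi K/N_2)M(R)$. Hence an accepted radius has $M(R)\le1$. By Lemma 3.2(1), every $R\le(1-\eta)r$ is accepted.

Let $R$ be the first accepted term of the sequence $\frac12(1-\eta)^j$, $j\ge0$. It is found after $O(\ell/\eta)$ trials, which need no queries, and $R\ge(1-\eta)^2r$. By Lemma 3.2(2), $\hat r=(1-\eta)R$ has the required property. ∎

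## 4. NUMERICAL PATH-FOLLOWING WITH A COMPLEX PARAMETER

The *potential* of a state is

$$\Phi(g,x)=-\kappa\log\|g(x)\|+P(Dg(x))+\frac{\log^2r(g,x)}{1000\,\ell}.$$

Since $r\ge q^{11}$, the last term lies in $[0,\ell/8]$. By Lemma 2.2,

$$\text{the sum of the last two terms stays in a fixed interval of length }65\,m\ell.\tag{4.1}$$

A survey determines $\Phi$ within $\eta$. Indeed, the first term is known exactly, the second within $q^{80}$, and the third within $4\eta\cdot23\ell/(1000\ell)$.

Given a singular value decomposition $\tilde A=U\operatorname{diag}(\sigma_j)V^*$, put

$$\Delta(\tilde A)=U\operatorname{diag}\bigl(\max(\tau-\sigma_j,0)\bigr)V^*.$$

The singular values of $\tilde A+\Delta(\tilde A)$ are $\max(\sigma_j,\tau)$. If $\|\tilde A-I\|_F\le2\sqrt m+q^{99}$, then by (2.4) at most $5m$ of the $\sigma_j$ are below $\tau$. In that case

$$\|\Delta(\tilde A)\|_F\le3\sqrt m\,\tau,\qquad|\operatorname{tr}\Delta(\tilde A)|\le5m\tau\le1.\tag{4.2}$$

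Let $N=2\lceil5\ell\rceil$, so that $2^{-N}\le q^6$.

**CSPF ALGORITHM (Complex Secant Path Following).**

*Inputs:* $f$, $m$, $\varepsilon$.

1. If $\|f(0)\|\le\varepsilon$, return $0$.
2. Let $\tilde A$ be the secant matrix of $f$ at $0$ with $\delta=q^{100}$. Set $g(z)=f(z)+\Delta(\tilde A)z$ and $x=0$.
3. Survey $(g,x)$. If $\|g(x)\|\le\varepsilon/2$ or $\|\tilde x\|\ge1$, return $\tilde x$.
4. (*Lifting.*) If $\sigma(\tilde A)\le3\theta$, replace $g(z)$ by $g(z)+\Delta(\tilde A)(z-\tilde x)$ and $x$ by $\tilde x$. Go to 3.
5. (*Move.*) Otherwise, put $s_j=\frac12\hat r\,e^{2\pi ij/N}$ for $0\le j<N$. Survey the states $(g,\phi(s_j))$ simultaneously. Replace $(g,x)$ by the one with the largest computed potential. Go to 3.

**LEMMA 4.1.** *Suppose that a move is made from a known state with $\|g(x)\|\le1.1$. Then every $(g,\phi(s_j))$ is a known state, and the move increases $\Phi$ by at least $3\eta$.*

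*Proof.* Since $\|\tilde x\|<1$ and $\sigma(\tilde A)>3\theta$, we have $\nu(x)\le0.6$. As $|s_j|\le r/2$, the Harnack Lemma gives $\nu(\phi(s_j))\le0.9$. The vector $g(\phi(s_j))=e^{s_j}g(x)$ is known, is nonzero, and has norm at most $2$. Lemma 3.3(3) supplies an approximation of $\phi(s_j)$. This proves the first assertion.

Potentials are computed within $\eta$, so it remains to find an index $j$ for which $\Phi$ increases by at least $5\eta$.

If $r=1/2$, take $s_j=-\hat r/2$. By (4.1), the increase is at least $0.24\kappa-65m\ell>5\eta$.

If $r<1/2$, we average each of the three terms of $\Phi$ over $j$.

- The first term changes by $-\kappa\operatorname{Re}s_j$, whose average is zero.

- The function $P(Dg(\phi(s)))$ is harmonic on $D(r)$ and bounded in modulus by $64m\ell$. It therefore has the form $\operatorname{Re}\sum_ic_i(s/r)^i$, with $|c_i|\le128m\ell$ for $i\ge1$. Only the indices divisible by $N$ contribute to the average. So the average differs from the value at $0$ by at most $256m\ell\,2^{-N}\le q^3$.

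- For the third term, let $\rho=\log(1/r)$ and $u_j=-\log|1-s_j/s^*|$. Lemma 3.1 and $|s_j-s^*|<1$ give

$$\log\frac1{r(g,\phi(s_j))}\ge\rho+u_j\ge0.$$

The average of the $u_j$ is $-\frac1N\log|1-(s_0/s^*)^N|$, which has modulus at most $2^{-N}$. Since $N$ is even, at least half of the indices satisfy $\operatorname{Re}(s_j/s^*)\le0$. For these,

$$|u_j|\ge\tfrac12\log(1+0.49^2)>0.107.$$

The average of $(\rho+u_j)^2$ is therefore at least $\rho^2-22\ell\,2^{-N}+0.0057$.

Adding the three estimates, the average increase of $\Phi$ is at least $5.7\eta-2q^3\ge5\eta$. ∎

**LEMMA 4.2.** *Suppose that a lifting is made from a known state with $\|g(x)\|\le1.1$, and that the new map $g'$ is admissible. Then $(g',\tilde x)$ is a state, it is known after one more evaluation, and $\Phi$ increases by at least $\ell/2$.*

*Proof.* Write $\Delta=\Delta(\tilde A)$. We have $\|\tilde x\|<1$ and $\sigma(Dg'(\tilde x))\ge\tau-q^{99}\ge2\theta$. Moreover $g'(\tilde x)=g(\tilde x)$ is within $q^{99}$ of $g(x)$, and $\|g(x)\|>\varepsilon/2$. Hence $(g',\tilde x)$ is a state, and the first term of $\Phi$ changes by at most $q^{95}$.

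By (4.2),

$$P(\tilde A+\Delta)-P(\tilde A)\ge\log\frac{\tau}{3\theta}-1=\ell-\log3-1.$$

By Lemma 2.2(2), the second term of $\Phi$ increases by at least this amount minus $2q^{80}$. The third term decreases by at most $\ell/8$. Since $\ell>23$, the total increase is at least $\ell/2$. ∎

*Proof of Theorem 1.1.* We may assume that $\|f(0)\|>\varepsilon$. By (2.3) and (4.2), instruction 2 produces a known state with $g(0)=f(0)$. Let $\Phi_0$ be its potential. We check by induction that the hypotheses of Lemmas 4.1 and 4.2 hold at every iteration.

Suppose that they have held so far. Then $\Phi\ge\Phi_0$, and (4.1) gives

$$\|g(x)\|\le e^{65m\ell/\kappa}\|f(0)\|\le1.1\,\|f(0)\|\le1.1.\tag{4.3}$$

If the algorithm does not stop at this state, then $\|g(x)\|>\varepsilon/2$, and so

$$\Phi-\Phi_0\le\kappa\log(2/\varepsilon)+65m\ell\le\kappa\ell.\tag{4.4}$$

By Lemma 4.2, at most $2\kappa$ liftings have been made. Counting instruction 2 and a possible new lifting, at most $3\kappa$ matrices $\Delta$ are involved. By (4.2), their Frobenius norms add up to at most

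$$9\kappa\sqrt m\,\tau=9000\,m^{3/2}\ell q^3\le\varepsilon/100.$$

Each is applied to a vector $z-\tilde x$, which has norm at most $4$ for $z\in B_3$. The new map is therefore admissible, and the induction is complete.

By (4.4) and the two lemmas, there are $O(\kappa\ell/\eta)=O(m\ell^3)$ iterations. Each has one survey, followed by at most $N=O(\ell)$ simultaneous surveys or by one evaluation. Lemma 3.3 gives the stated cost.

Finally, the output satisfies $\|\tilde x\|\le2$ and

$$\|f(\tilde x)\|\le\|g(x)\|+\varepsilon/20+q^{99}.$$

If $\|g(x)\|\le\varepsilon/2$, this gives (a). Otherwise $\|\tilde x\|\ge1$, and (b) follows from (4.3) and $\|f(0)\|>\varepsilon$. ∎

## 5. THE LOWER BOUND

In this section $d$, $Q$, $k$ and $\varepsilon$ are as in Theorem 1.2. Inner products are linear in the first argument, and algorithms are assumed measurable. Put

$$a=\frac1{4\sqrt k},\qquad\lambda=\frac{a^d}{50\,d\sqrt n\,2^d}.$$

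Let $v_1=e_1$. Let $v_2,\dots,v_k$ be a uniformly random orthonormal family in $e_1^\perp$, and set $v_{k+1}=v_1$. Independently, let $\Gamma:(\mathbb C^n)^{\otimes d}\to\mathbb C^n$ be a matrix of independent standard complex Gaussian entries. Define

$$F(x)=a^{d-1}x-2a^dv_1-\sum_{j=1}^k\langle x,v_j\rangle^dv_{j+1}+\lambda\,\Gamma x^{\otimes d},\qquad f=\frac{F}{2\cdot4^d}.$$

A query correlated with $v_j$ reveals $v_{j+1}$. The Gaussian term will conceal the later vectors.

Let $\mathcal E$ be the event that $\|\Gamma x^{\otimes d}\|\le5d\sqrt n\,\|x\|^d$ for all $x$.

**LEMMA 5.1.** *The event $\mathcal E$ has probability at least $0.99$. On this event,*

(1) *$f$ belongs to $\mathcal F_n$ and satisfies* (B);

(2) *every $\varepsilon$-solution $x$ satisfies $|\langle x,v_k\rangle|\ge a/2$.*

*Proof.* The unit sphere of $\mathbb C^n$ has a $1/(2d+2)$-net with at most $(4d+5)^{2n}$ points. The supremum of $|\langle\Gamma(x_1\otimes\cdots\otimes x_d),y\rangle|$ over unit vectors is at most twice its maximum over vectors in the net. Since $(d+1)\log(4d+5)\le2d^2$, the probability that $\mathcal E$ fails is at most

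$$(4d+5)^{2n(d+1)}e^{-25d^2n/4}\le e^{-9d^2n/4}<0.01.$$

Assume $\mathcal E$. The Gaussian term then has norm at most $a^d/10$ for $\|x\|\le2$, and at most $1$ on $B_4$.

(1) On $B_4$ we have $\|F\|\le4a^{d-1}+2a^d+4^d+1\le2\cdot4^d$. Thus $f\in\mathcal F_n$.

Let $1\le\|x\|\le2$. Write $x=x'+x''$, where $x'$ is the projection of $x$ on the span of the $v_j$. If $\|x''\|\ge1/2$, projection on the orthogonal complement gives

$$\|F(x)\|\ge a^{d-1}/2-a^d/10.$$

Otherwise $\|x'\|\ge1/2$, and by convexity

$$\Bigl(\sum_j|\langle x,v_j\rangle|^{2d}\Bigr)^{1/2}\ge\|x'\|\Bigl(\frac{\|x'\|}{\sqrt k}\Bigr)^{d-1}\ge2a^{d-1}\|x'\|.$$

Projection on the span then gives

$$\|F(x)\|\ge a^{d-1}/2-2.1\,a^d.$$

Since $k\ge10$, we have $a<0.08$. In both cases $\|F(x)\|>4a^d=2\|F(0)\|$.

(2) By (1), $x$ satisfies (a). Since $k\le n/(2\cdot10^6)$,

$$\|F(x)\|\le2\cdot4^dn^{-d/2}\le a^d/10.$$

Put $\xi_j=\langle x,v_j\rangle/a$. Taking the components of $F(x)$ along the $v_j$, we get

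$$|\xi_1-2-\xi_k^d|\le\tfrac15,\qquad|\xi_{j+1}-\xi_j^d|\le\tfrac15\quad(1\le j<k).$$

Suppose that $|\xi_k|<1/2$. The first inequality gives $|\xi_1|\ge3/2$. The others then give $|\xi_j|\ge3/2$ for every $j\le k$, a contradiction. ∎

**LEMMA 5.2.** *Let $v$ be uniform on the unit sphere of a subspace $W\subset\mathbb C^n$ of dimension at least $n/2$. For every unit tensor $u\in(\mathbb C^n)^{\otimes d}$,*

$$\mathbb E\,|\langle u,v^{\otimes d}\rangle|^2\le(2d/n)^d.$$

*Proof.* By Schur's lemma, $\mathbb E\,v^{\otimes d}(v^{\otimes d})^*$ is the orthogonal projection on $\operatorname{Sym}^dW$ divided by the dimension of that space. This dimension is

$$\binom{\dim W+d-1}{d}\ge\Bigl(\frac n{2d}\Bigr)^d.\qquad∎$$

**LEMMA 5.3.** *Suppose that an algorithm makes at most $k-2$ steps and $Q$ linear queries on the random map $f$, and returns $x$ with $\|x\|\le2$. Then*

$$\Pr\bigl(|\langle x,v_k\rangle|\ge a/2\bigr)\le0.01.$$

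*Proof.* After fixing its random choices, we may assume that the algorithm is deterministic. For $t\le k$, define

$$L_tu=\sum_{j=1}^t\langle u,v_j^{\otimes d}\rangle\,v_{j+1}.$$

The affine part of $F$ is not random. A linear query is therefore equivalent to asking for $(\lambda\Gamma-L_k)u$, where the tensor $u$ is obtained by applying the functional to $x\mapsto x^{\otimes d}$.

Apply the Gram–Schmidt process to these tensors in the order in which they occur, and discard the dependent ones. Within a step, this does not use the answers of that step. So we may assume that all the queried tensors are orthonormal.

By unitary invariance of $\Gamma$, the answers in step $t$ are

$$-L_ku+\lambda z_u.$$

Here, conditionally on the $v_j$ and on the earlier answers, the $z_u$ are independent standard Gaussian vectors. Call this the *real experiment*. In the *ideal experiment*, the same algorithm receives in step $t$ the answers

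$$-L_tu+\lambda z_u,$$

again with fresh independent Gaussian vectors $z_u$.

In the ideal experiment, the queries of step $t$ depend only on $v_1,\dots,v_t$ and on the earlier noise. Given these, each $v_j$ with $t<j\le k$ is uniform on the unit sphere of a subspace of dimension $n-t\ge n/2$. For a query $u$ of step $t$, Lemma 5.2 gives the conditional bound

$$\mathbb E\,\|(L_k-L_t)u\|^2=\sum_{j=t+1}^k\mathbb E\,|\langle u,v_j^{\otimes d}\rangle|^2\le k\,(2d/n)^d.$$

Consider the joint law of the $v_j$ and all the answers. Let $H$ be the relative entropy of the ideal law with respect to the real law. Two complex Gaussian vectors with covariance $\lambda^2I$ and means $\mu,\mu'$ have relative entropy $\|\mu-\mu'\|^2/\lambda^2$. The chain rule therefore gives

$$H\le\frac{Qk}{\lambda^2}\Bigl(\frac{2d}n\Bigr)^d=2500\,Q\,k\,d^2n\Bigl(\frac{128\,kd}n\Bigr)^d.$$

By the definition of $k$, we have $kd^2n\le n^3$ and $(kd/n)^d\le10^{-6d}/(n^3Q)$. Hence

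$$H\le2500\,(128\cdot10^{-6})^d<5\cdot10^{-5}.$$

By Pinsker's inequality, the probabilities of any event in the two experiments differ by at most $0.005$.

In the ideal experiment, the output depends only on $v_1,\dots,v_{k-1}$ and on the noise. Thus $\mathbb E\,|\langle x,v_k\rangle|^2\le8/n$. By Markov's inequality, the event in the statement has ideal probability at most

$$\frac{32}{na^2}=\frac{512\,k}n<0.001.\qquad∎$$

*Proof of Theorem 1.2.* We may arrange that the algorithm respects its budgets and returns a point with $\|x\|\le2$ on every input. Suppose that it succeeds with probability at least $1/10$ on every polynomial map in $\mathcal F_n$ of degree at most $d$ that satisfies (B). Run it on the random map $f$. By Lemma 5.1, its output satisfies $|\langle x,v_k\rangle|\ge a/2$ with probability at least $0.099$. This contradicts Lemma 5.3. ∎

*Proof of Corollary 1.3.* The upper bounds follow from Theorem 1.1 with $m=4n$. In the ranges where they are asserted, $\ell=n^{o(1)}$, so a step uses at most $n^2$ values when $n$ is large.

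For the lower bounds, we may assume that there are at most $n$ steps, and take $Q=\lceil n^{c+1}\rceil$. Put

$$d=\min\left(\lfloor\log n\rfloor,\ \left\lfloor\frac{2\log(1/\varepsilon)}{\log n}\right\rfloor\right).$$

Then $\varepsilon\le n^{-d/2}$ and $d\to\infty$. Theorem 1.2 gives

$$T(n,\varepsilon)=\Omega\bigl(n^{1-(c+4)/d}/d\bigr).$$

This is $n^{1-o(1)}$ in case (2). In case (1) we have $d=\lfloor\log n\rfloor$, and the bound is $\Omega(n/\log n)$. ∎

## 6. EXAMPLES

**EXAMPLE 6.1.** *Approximate zeros in the sense of Smale.* The lower bound also applies to the task considered in [16]. For the random map of Section 5 we have $F(0)\ne0$, and $\Gamma\mapsto F(x)$ is a surjective affine map for each $x\ne0$. By parametric transversality, all zeros of $f$ are almost surely regular.

Suppose that an algorithm returns an approximate zero $x$ with $\|x\|\le2$, whose associated zero lies in $B_1$. After $j$ Newton steps, the distance to that zero is at most $3\cdot2^{1-2^j}$. On $\mathcal E$, a further $O(\log(d\log n))$ steps therefore give a residual at most $n^{-d/2}$. Take $d=\lfloor\log n\rfloor$ and apply Lemmas 5.1 and 5.3. With polynomially many linear queries per step, finding such an approximate zero needs $\Omega(n/\log n)$ steps in the worst case.

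**EXAMPLE 6.2.** *Discretized operator equations.* Consider the equation $u=Gh(u)$ in a complex Hilbert space. Assume that $G$ is a Hilbert–Schmidt operator, that $h$ is analytic and bounded by $C$ on the ball of radius $4$, and that $\|Gh(0)\|\le1$.

Let $\Pi$ be the orthogonal projection on a finite-dimensional subspace. On this subspace, the Galerkin map $f(x)=x-\Pi Gh(x)$ satisfies the hypotheses of Theorem 1.1 with

$$m=\max\bigl(1,\ C^2\|G\|_{HS}^2\bigr).$$

If it also satisfies (B), the algorithm reaches a residual $\varepsilon$ in a number of steps bounded independently of the subspace. The classical mesh-independence principle for Newton's method [1] is local and requires a regular zero. Here neither regularity nor a starting point close to a zero is required.

**EXAMPLE 6.3.** *Polynomial systems.* Let $h=(h_1,\dots,h_n)$ consist of forms on $\mathbb C^{n+1}$ with degrees between $1$ and $d$, and suppose that $\|h\|\le1$ on the unit sphere. Put $R=2/\varepsilon$ and

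$$f(x)=(5R)^{-d}\,h(1,Rx).$$

Then $f\in\mathcal F_n$. Let $x$ be a $(5R)^{-d}\varepsilon$-solution, and let $z=(1,Rx)/\|(1,Rx)\|$. In case (a) we have $\|h(1,Rx)\|\le\varepsilon$. In case (b) we have $\|h(1,Rx)\|\le2$ and $\|(1,Rx)\|\ge R$. By homogeneity, $\|h(z)\|\le\varepsilon$ in both cases.

For fixed $d$, the number of steps is at most $n$ times a polynomial in $\log(n/\varepsilon)$. This covers, after homogenization and scaling, every quadratic system of the kind tested in [16]. The point found may be close to the hyperplane at infinity, and Theorem 1.2 gives no lower bound for this subclass.
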